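# ON NORMAL FORMS FOR BISHOP-PHELPS CONES AND THEIR SET-SEMIDEFINITE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Euclidean norm on $\mathbb R^n$, every Bishop-Phelps cone with interior points is a linear image of the Lorentz cone (Eichfelder and Povh, 2010). We prove a strong converse for $n\ge3$. For every other norm there is a single functional $\phi$ such that the cones $\{x: t\|x\|\le\phi(x)\}$, and also their set-semidefinite cones, run through continuum many linear isomorphism classes as $t\downarrow0$. In particular, an origin-symmetric convex body in $\mathbb R^n$, $n\ge 3$, is an ellipsoid if in each direction its parallel hyperplane sections near the centre are projectively equivalent. If this holds only for a connected open set of directions, then on the corresponding central hyperplanes the body coincides with a solid quadric or a cylinder. No smoothness is assumed.

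*Mathematics Subject Classification.* 52A20; 46C15; 90C25.

*Key words and phrases.* Bishop-Phelps cone; set-semidefinite cone; projective equivalence; characterization of ellipsoids.

## 1. Introduction

Burer [2] showed that, under a mild assumption, quadratic programs over $\mathbb R^n_+$ with linear and binary constraints are equivalent to linear programs over the completely positive cone. Eichfelder and Povh [3] extended this to a closed convex cone $K$, for which the linear program is posed over a matrix cone $C^*_{\mathbb R_+\times K}$. They then studied the Bishop-Phelps (BP) cones
$$\mathrm K_\phi:=\{x\in\mathbb R^n:\|x\|\le\phi(x)\}.$$
For the Euclidean norm they found a normal form: every $\mathrm K_\phi$ with $\|\phi\|>1$ is linearly isomorphic to the Lorentz cone [3, Lemma 3.6]. After a change of variables, one matrix cone therefore serves for all such $\phi$. For the Manhattan and the Maximum norm, only special BP cones are identified with standard cones in [3].

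We ask which norms admit a normal form for their BP cones, or at least a finite or countable list of normal forms. It turns out to be enough to vary the aperture parameter $t$ of the original definition [1], that is, to consider
$$\mathrm K_{\phi,t}:=\mathrm K_{\phi/t}=\{x: t\|x\|\le\phi(x)\},\qquad 0<t<\|\phi\|.$$
For $n\ge3$ we obtain two results.

(i) If the norm is not Euclidean, i.e. not induced by an inner product, then for some $\phi$ the cones $\mathrm K_{\phi,t}$ with $t$ in any interval $(0,\tau)$ belong to continuum many isomorphism classes. The same holds for the associated matrix cones (Theorem 2.13).

(ii) We determine the connected open sets of functionals for which this does not happen. On the kernels of these functionals the unit ball coincides with a solid quadric or with a cylinder (Theorem 2.12). In Section 3 we apply this to the $p$-norms.

A base of $\mathrm K_{\phi,t}$ is the section of the unit ball by the hyperplane $\phi=t$, and two such cones are isomorphic exactly if their bases are projectively equivalent. Thus (i) characterizes ellipsoids by their parallel sections. Characterizations by homothetic sections are classical, see the survey [11]. The closest results for larger groups concern Banach's isometric problem: an origin-symmetric convex body of dimension at least three whose central hyperplane sections are linearly equivalent is an ellipsoid. This was proved by Gromov [5] for sections of even dimension, by Ivanov, Mamaev and Nordskova [6] for dimension three, and by Lu and Yang [9] for all odd dimensions. A local version for sections of dimension two and three is given in [7].

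These theorems compare sections in different directions, which our hypothesis never does. We are not aware of an earlier result on projectively equivalent parallel sections. We do, however, use two techniques from this literature: a nearest-point estimate ([6, §4.3], [9, Lemma 3.2]) and differentiation with respect to the hyperplane ([6, Proposition 2.4]). Our last step is the Blaschke-Kakutani theorem [8] and its local form [7].

A cone is *proper* if it is closed, convex and pointed and has interior points. We write $K_1\cong K_2$ if a linear bijection maps $K_1$ onto $K_2$. For a proper cone $K\subseteq\mathbb R^n$, the set-semidefinite cone and its dual in the space $\mathcal S^n$ of symmetric matrices are (see [3, Lemma 1.1])
$$C_K=\{A\in\mathcal S^n: x^\top Ax\ge0\text{ for all }x\in K\},\qquad C_K^*=\operatorname{conv}\{xx^\top:x\in K\}.$$
The first lemma reduces the classification of these cones to that of $K$. Its main argument is the one used for automorphisms in [4].

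**Lemma 1.1.** *For proper cones $K_1,K_2\subseteq\mathbb R^n$,*
$$K_1\cong K_2\iff C_{K_1}\cong C_{K_2}\iff C^*_{\mathbb R_+\times K_1}\cong C^*_{\mathbb R_+\times K_2}.$$

*Proof.* The first statement implies the others, using the maps $X\mapsto TXT^\top$ and duality.

Conversely, let $\Lambda$ be an isomorphism of $C^*_{K_1}$ onto $C^*_{K_2}$. It preserves extreme rays, so $\Lambda(xx^\top)$ has rank one for $x\in\operatorname{int}K_1$. The $2\times2$ minors are polynomials in $x$, so this holds for all $x\ne0$. A linear bijection of $\mathcal S^n$ preserving rank one has the form $X\mapsto\pm TXT^\top$ [12], and here the sign is positive. Hence $T(K_1\cup-K_1)=K_2\cup-K_2$, and pointedness and convexity give $TK_1=\pm K_2$.

It remains to cancel the factor $\mathbb R_+$. Let $T(\mathbb R_+\times K_1)=\mathbb R_+\times K_2$. The extreme ray $r=\mathbb R_+\times\{0\}$ does not lie in the span of the other extreme rays, and the same is true of $Tr$. If $Tr\neq r$, some automorphism of $\mathbb R_+\times K_2$ therefore exchanges these two rays. So we may assume $Tr=r$. Then $T$ matches the remaining extreme rays, and $K_1\cong K_2$. ∎

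For a finite dimensional normed space $V$ let $\mathrm K(V):=\{(s,y)\in\mathbb R\times V:\|y\|\le s\}$.

**Lemma 1.2.** *For a proper cone $K$ there are, up to isometry, at most countably many normed spaces $V$ with $\mathrm K(V)\cong K$.*

*Proof.* An isomorphism carries the map $(s,y)\mapsto(s,-y)$ to an involution $\sigma$ in the closed linear group $\operatorname{Aut}K$. If $p\in\operatorname{int}K$ is fixed by $\sigma$, then $\{y:\sigma y=-y,\ p+y\in K\}$ is a linear image of the unit ball of $V$. Hence conjugate involutions come from isometric spaces.

We recall why nearby involutions are conjugate. If $\sigma'$ is close to $\sigma$, then $W=\log(\sigma'\sigma)$ lies in the Lie algebra of $\operatorname{Aut}K$ and satisfies $\sigma W\sigma=-W$. Thus $\exp(W/2)\,\sigma\exp(-W/2)=\sigma'$. So the conjugacy classes are relatively open in the set of involutions, and there are at most countably many of them. ∎

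## 2. Bishop-Phelps cones of varying aperture

From now on $n\ge3$, and $\|\cdot\|$ is a norm on $\mathbb R^n$ with unit ball $B$. Hyperplanes are linear subspaces and carry the topology of projective space.

**Definition 2.1.** A functional $\phi\neq0$, and the hyperplane $H=\ker\phi$, are called *rigid* if for some $\tau\in(0,\|\phi\|)$ the cones $\mathrm K_{\phi,t}$, $0<t<\tau$, belong to fewer than continuum many isomorphism classes.

This depends only on $H$, because $\mathrm K_{c\phi,t}=\pm\mathrm K_{\phi,t/|c|}$. For a vector $w$ with $\phi(w)=1$, the cone $\mathrm K_{\phi,t}$ is isomorphic to the cone over
$$D_t:=\{y\in H:\|y+tw\|\le1\}.\tag{1}$$
Our aim is to show that every hyperplane in an open set of rigid hyperplanes is the range of a projection of norm one.

Put $f(x):=\frac12\|x\|^2$ and let $\partial_vf(x)$ denote the two-sided directional derivative. By convexity, the directions $v$ for which it exists form a subspace, on which it is linear in $v$. If this subspace is $\mathbb R^n$, then $f$ is differentiable at $x$. Moreover,
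$$\partial_vf(sx)=s\,\partial_vf(x)\ \ (s\in\mathbb R),\qquad\partial_xf(x)=\|x\|^2,\qquad|\partial_vf(x)|\le\|v\|\,\|x\|.$$
The abbreviation a.e. refers to Lebesgue measure on the subspace under consideration. We will use repeatedly that a finite dimensional space of measurable functions is closed under a.e. convergence.

### 2.1. The Euclidean part of a normed space

For a finite dimensional normed space $V$, let $E(V)$ be the set of all $e\in V$ such that $\partial_ef$ agrees a.e. on $V$ with a linear functional $\lambda_e$. This is a subspace, and $\lambda_e$ depends linearly on $e$. Integration along lines shows that $e\in E(V)$ if and only if, for some linear $\lambda_e$,
$$f(x+se)=f(x)+s\lambda_e(x)+s^2f(e)\quad\text{for all }x\in V,\ s\in\mathbb R.\tag{2}$$
We put $Y(V):=\{y\in V:\lambda_e(y)=0\text{ for all }e\in E(V)\}$ and call $V$ *reduced* if $E(V)=\{0\}$.

**Lemma 2.2.** (a) *We have $V=Y(V)\oplus E(V)$. The function $f$ is a quadratic form on $E(V)$, and $e\mapsto\lambda_e|_{E(V)}$ is a bijection of $E(V)$ onto its dual.*

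(b) *Every complement of $E(V)$ in $V$ is reduced.*

(c) *The function $H\mapsto\dim E(H)$ is locally constant on a dense open set of hyperplanes of $\mathbb R^n$.*

*Proof.* Part (a) follows from $\lambda_e(e)=\|e\|^2$.

For (b), let $W$ be a complement and $a\in E(W)$. The identity $f(x+e)=f(x)+\lambda_e(x)+f(e)$ for $x\in W$ and $e\in E(V)$ shows that $\partial_af$ is linear on $V$. Hence $a\in E(V)\cap W=\{0\}$.

For (c), note that (2) is preserved under limits of $H$ and $e$, since $\|\lambda_e\|\le\|e\|$. So $\dim E(H)$ is upper semicontinuous. In any nonempty open set it is therefore constant near a point where it is minimal. ∎

The next lemma rests on the summation that solves the classical Lyapunov equation.

**Lemma 2.3.** *Let $V$ be reduced.*

(a) *If $R\colon V\to V$ is linear and $q:=f-f\circ R$ is a positive semidefinite quadratic form, then $q=0$.*

(b) *If $A\colon V\to V$ is linear, $\lambda\in V^*$ and $\partial_{Ay}f(y)=\lambda(y)^2$ a.e., then $\lambda=0$ and all maps $\exp(sA)$ are isometries.*

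*Proof.* (a) The map $R$ is a contraction. Hence a subsequence of its powers converges to the spectral projection $P$ for the eigenvalues of modulus one. From $f-f\circ R^k=\sum_{i<k}q\circ R^i$ we see that $\tilde q:=f-f\circ P$ is a quadratic form with $\tilde q\ge q$. For $e\in\ker P$ the function $\partial_ef=\partial_e\tilde q$ is linear, so $e=0$. Thus $P=I$, $\tilde q=0$ and $q=0$.

(b) For $s>0$ we have
$$f(y)-f(\exp(-sA)y)=\int_0^s\lambda(\exp(-rA)y)^2\,dr.$$
This holds for almost all $y$ by Fubini's theorem, and then for all $y$ by continuity. By (a) both sides vanish. ∎

### 2.2. Reduced hyperplanes

In this subsection $H=\ker\phi$ is reduced, and $G$ is its compact group of linear isometries. A triple $g=(A,b,\mu)$ in $\mathcal P:=\operatorname{End}(H)\times H\times H^*$ defines the map
$$g(y)=\frac{Ay+b}{1+\mu(y)}.$$
In this way a neighbourhood of $G$ in $\mathcal P$ becomes an open subset of the group $\Gamma$ of projective transformations of $H$.

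We choose an inner product on $\mathcal P$ for which the three factors are orthogonal and which is invariant under the linear maps $g\mapsto g\circ T$, $T\in G$. We call $g$ *normalized* if the identity $I$ is a point of $G$ nearest to $g$. This can always be achieved by passing to some $g\circ T$. For $g$ near $G$ put
$$\Delta(g):=\max\big\{\big|\|g(y)\|-1\big|:y\in H,\ \|y\|=1\big\}.$$
The following is a projective version of [9, Lemma 3.2].

**Lemma 2.4.** (a) *Let $g_j$ be normalized, $\rho_j>0$ and $(g_j-I)/\rho_j\to(A,v,\mu)$. If $\partial_{Ay}f(y)=0$ a.e. on $H$, then $A=0$.*

(b) *There are $c,\eta>0$ such that $\operatorname{dist}(g,G)\le c\,\Delta(g)$ whenever $\operatorname{dist}(g,G)\le\eta$.*

*Proof.* (a) By Lemma 2.3(b), $\exp(sA)\in G$ for all $s$. The distance of this curve from $g_j$ is minimal at $s=0$, so $g_j-I$ is orthogonal to $(A,0,0)$. In the limit we get $A=0$.

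(b) Otherwise there are normalized $g_j$ with $0<\rho_j:=\operatorname{dist}(g_j,G)\to0$ and $\Delta(g_j)=o(\rho_j)$. We may assume that $(g_j-I)/\rho_j$ converges to a unit vector $(A,v,\mu)$. Then
$$g_j(y)=y+\rho_j\big(Ay+v-\mu(y)y\big)+o(\rho_j).$$
At every unit vector $y$ where $f|_H$ is differentiable, this yields $\partial_{Ay}f(y)+\partial_vf(y)-\mu(y)=0$. The first term is even in $y$ and the other two are odd. Hence $\partial_{Ay}f(y)=0$ and $\partial_vf=\mu$ a.e. Since $H$ is reduced, $v=0$ and $\mu=0$. By (a) also $A=0$, a contradiction. ∎

Rigidity gives no control on the isomorphisms between the cones, and it does not involve the central section $D_0$. The next lemma supplies both.

**Lemma 2.5.** *Let $H$ be reduced and rigid. For all small $t>0$ there are normalized $g_t\in\mathcal P$ with $g_t(D_0)=D_t$ and $g_t-I=O(t)$.*

*Proof.* Let $d$ be the Hausdorff distance. For a convex body $D\subseteq H$, let $\Gamma_D$ be the open set of all $g\in\Gamma$ that send no point of $D$ to infinity. Let $M(D)$ be the set of values which the function $g\mapsto d(gD,D_0)$ takes at its local minima in $\Gamma_D$. Each such value is the minimum over a member of a countable base of the topology, so $M(D)$ is at most countable. Right translations are homeomorphisms of $\Gamma$, so $M(D)$ depends only on the projective equivalence class of $D$.

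Let $\mathcal N:=\{g:\operatorname{dist}(g,G)\le\eta\}$, with $\eta$ as in Lemma 2.4(b) and so small that $\mathcal N\subseteq\Gamma_{2D_0}$. For small $t\ge0$ put
$$\delta(t):=\min_{g\in\mathcal N}d(gD_t,D_0).$$
This function is continuous and $\delta(0)=0$. By Lemma 2.4(b), the minimizers for $t=0$ are exactly the elements of $G$. By compactness, the minimizers approach $G$ as $t\to0$. For small $t$ they are therefore interior points of $\mathcal N$, and so $\delta(t)\in M(D_t)$.

By rigidity, $\delta$ takes fewer than continuum many values on some interval $[0,\tau)$. Being continuous, it vanishes there. Take the inverse of a minimizer and normalize it to obtain $g_t$. Then $g_t(D_0)=D_t$ and $\operatorname{dist}(g_t,G)\to0$. By (1) we have $\Delta(g_t)\le t\|w\|$, and Lemma 2.4(b) gives $g_t-I=O(t)$. ∎

We now expand the relation $g_t(D_0)=D_t$ to second order. By Alexandrov's theorem (see [10, Theorems 13.2 and 13.51]), at almost every $x\in\mathbb R^n$ the function $f$ is differentiable and there is a positive semidefinite matrix $Q_x$ with
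$$\begin{aligned}f(x+h)&=f(x)+\nabla f(x)^\top h+\tfrac12h^\top Q_xh+o(\|h\|^2),\\ \nabla f(x+h)&=\nabla f(x)+Q_xh+o(\|h\|).\end{aligned}\tag{3}$$
In the second line $x+h$ runs through the points of differentiability. Homogeneity gives $Q_{sx}=Q_x$ for $s\neq0$, and $x^\top Q_xx=\|x\|^2$.

We call a hyperplane $H$ *regular* if for almost every $y\in H$ the expansions (3) hold at $y$ and
$$\ker Q_y=\{0\}\quad\text{or}\quad\ker Q_y\not\subseteq H.\tag{4}$$
A nonzero vector in $\ker Q_y$ is not parallel to $y$, so almost every hyperplane through $y$ omits it. Fubini's theorem on the set of pairs $(y,H)$ with $y\in H$ a unit vector now shows that almost every hyperplane is regular.

**Lemma 2.6.** *Let $H$ be reduced, rigid and regular. Then there are $e\notin H$, $\lambda\in H^*$ and $A\in\operatorname{End}(H)$ such that, with $u(y):=e^\top Q_ye$, we have a.e. on $H$*
$$\partial_ef(y)=\lambda(y),\tag{5}$$
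$$u(y)\|y\|^2+\lambda(y)^2=\partial_{Ay}f(y).\tag{6}$$
*In particular, $u$ is essentially bounded.*

*Proof.* Let $g_t=(A_t,b_t,\mu_t)$ be as in Lemma 2.5. We let $t\to0$ along a sequence for which $(g_t-I)/t\to(A_0,v,\lambda)$, and put $e:=v+w\notin H$.

Let $y\in H$ be a unit vector at which (3) holds, and put $m_t:=(A_t-I)y+t\mu_t(y)w$. The two equations $\|g_t(\pm y)+tw\|=1$ read
$$f\big(y+m_t\pm(b_t+tw)\big)=\tfrac12\big(1\pm\mu_t(y)\big)^2.\tag{7}$$
To first order they give $\partial_{A_0y}f(y)\pm\partial_ef(y)=\pm\lambda(y)$. This proves (5), and Lemma 2.4(a) gives $A_0=0$.

Thus $m_t=o(t)$ and $b_t+tw=te+o(t)$. Averaging the two equations (7) and using (3), we obtain
$$\nabla f(y)^\top m_t+\tfrac12t^2u(y)=\tfrac12t^2\lambda(y)^2+o(t^2).$$
Write $m_t=Z_ty+t\mu_t(y)e$, where $Z_ty:=(A_t-I)y-t\mu_t(y)v$ defines an endomorphism of $H$. With (5) it follows that
$$u(y)+\lambda(y)^2=\lim\big(-2t^{-2}\,\partial_{Z_ty}f(y)\big).$$
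The functions $y\mapsto\partial_{Zy}f(y)$, $Z\in\operatorname{End}(H)$, form a finite dimensional space. So the limit is again such a function, and (6) follows by homogeneity. ∎

Condition (5) alone does not suffice for our purpose. If $\|x\|^2=\max\{q_1(x),q_2(x)\}$ for quadratic forms with $q_1-q_2$ nondegenerate, then (5) holds for almost every $H$, with $e$ orthogonal to $H$ with respect to $q_1-q_2$. We will combine (6) with one more relation, obtained by tilting $H$.

**Lemma 2.7.** *Let $U$ be an open set of reduced rigid hyperplanes, let $H\in U$ be regular, and let $u$ be as in Lemma 2.6. For every $\ell\in H^*$ there are $v\in H$ and $\mu\in H^*$ with $\ell u=\partial_vf+\mu$ a.e. on $H$.*

*Proof.* Choose $\varepsilon_j\downarrow0$ and $\ell_j\to\ell$ such that the hyperplanes $\{y+\varepsilon_j\ell_j(y)e:y\in H\}$ are regular and belong to $U$. By (5) for these hyperplanes, there are unit vectors $e_j$ and functionals $\lambda_j\in H^*$ with
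$$\nabla f\big(y+\varepsilon_j\ell_j(y)e\big)^\top e_j=\lambda_j(y)\quad\text{a.e. on }H.$$
We may assume $e_j\to ce+v_0$ with $c\in\mathbb R$ and $v_0\in H$. By (3), $\partial_{ce+v_0}f$ is linear a.e. on $H$. Together with (5) this gives $v_0\in E(H)=\{0\}$, and so $c\neq0$.

After rescaling $e_j$ and $\lambda_j$ we therefore have $e_j=e+v_j$ with $v_j\in H$ and $v_j\to0$. Now (3) and (5) give, for almost every $y\in H$,
$$\lambda_j(y)=\lambda(y)+\partial_{v_j}f(y)+\varepsilon_j\ell(y)u(y)+o(\varepsilon_j).$$
Thus $\ell u$ is an a.e. limit of functions in the finite dimensional space $\{\partial_vf+\mu:v\in H,\ \mu\in H^*\}$. ∎

**Proposition 2.8.** *Let $U$ be an open set of reduced rigid hyperplanes. Then every regular $H\in U$ is the range of a projection of norm one.*

*Proof.* It suffices to show that $u$ is constant a.e. Indeed, (6) then reads $\lambda(y)^2=\partial_{(A-uI)y}f(y)$, and Lemma 2.3(b) gives $\lambda=0$. By (5), convexity and continuity, we get $\|y+se\|\ge\|y\|$ for all $y\in H$ and $s\in\mathbb R$. So the projection along $e$ has norm one.

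Suppose that $u$ is not constant. Applying Lemma 2.7 to a basis of $H^*$, we find linear maps $\ell\mapsto v_\ell$ and $\ell\mapsto\mu_\ell$ with $\ell u=\partial_{v_\ell}f+\mu_\ell$. If $v_\ell=0$ for some $\ell\ne0$, then $u=\mu_\ell/\ell$ is a bounded quotient of linear functionals and hence constant. So $\ell\mapsto v_\ell$ is bijective. Consequently there are bilinear forms $a,b$ on $H$ such that, for almost every $y$,
$$\partial_vf(y)=a(y,v)+u(y)\,b(y,v)\quad\text{for all }v\in H.\tag{8}$$
With $\alpha(y):=a(y,y)$ and $\beta(y):=b(y,y)$, the choice $v=y$ gives
$$\|y\|^2=\alpha(y)+u(y)\beta(y).\tag{9}$$
Since $H$ is reduced, $\beta$ is not the zero form. After a change on a null set, (9) holds everywhere on $\Omega:=\{\beta\ne0\}$. There $u$ is even, bounded and locally Lipschitz.

We first show that $u$ is locally constant on $\Omega$. For almost every pair $p,p'\in H$, identity (8) holds at almost every point of the curve $y(\theta)=p\cos\theta+p'\sin\theta$. Differentiating (9) along this curve and comparing with (8) for $v=\dot y$, we get
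$$\beta(y)\,\dot u=\big(a(y,\dot y)-a(\dot y,y)\big)+u\,\big(b(y,\dot y)-b(\dot y,y)\big)=c_0+c_1u,$$
where $c_0=a(p,p')-a(p',p)$ and $c_1=b(p,p')-b(p',p)$ do not depend on $\theta$.

On a maximal interval where $\beta(y(\theta))\neq0$, the variable $\xi=\int d\theta/\beta(y(\theta))$ ranges over all of $\mathbb R$, because $\beta(y(\theta))$ is bounded and Lipschitz. A bounded solution of $du/d\xi=c_0+c_1u$ on $\mathbb R$ is constant. Hence $u(p)=u(p')$ for almost all pairs with $[p,p']\subseteq\Omega$, and by continuity for all such pairs.

Each of the sets $\{\beta>0\}$ and $\{\beta<0\}$ is empty, connected, or the union of two opposite connected sets. Since $u$ is even and not constant, $\beta$ is indefinite and $u$ takes exactly two values $u_1>u_2$, on open sets $\Omega_1$ and $\Omega_2$. On $\Omega_i$ we have $\|y\|^2=q_i(y)$, where $q_i:=\alpha+u_i\beta$. By convexity the forms $q_i$ are positive semidefinite, and therefore $q_1+q_2\ge\|\cdot\|^2$ on $H$. So there are coordinates on $H$ in which
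$$q_i(y)=\sum_jq_{ij}y_j^2\quad(i=1,2),\qquad\lambda(y)=\sum_jl_jy_j.$$
On $\Omega_i$, equation (6) is an identity of quadratic forms. The coefficients of $y_j^2$ give
$$l_j^2=(A_{jj}-u_1)\,q_{1j}=(A_{jj}-u_2)\,q_{2j}.\tag{10}$$
If $q_{1j}>0$, then $A_{jj}\ge u_1>u_2$, and (10) implies $q_{2j}<q_{1j}$. As $q_1-q_2=(u_1-u_2)\beta$ is indefinite, there must be an index $j$ with $q_{1j}=0$. Moreover, $q_{1j}>q_{2j}>0$ for all $j$ in $J:=\{j:l_j\ne0\}$.

Finally, (3) and (5) show that for almost every $y\in\Omega_i$
$$(z+se)^\top Q_y(z+se)=q_i(z)+2s\lambda(z)+u_is^2\qquad(z\in H,\ s\in\mathbb R).$$
This form is positive semidefinite for $i=2$, so
$$u_1>u_2\ge\sum_{j\in J}\frac{l_j^2}{q_{2j}}\ge\sum_{j\in J}\frac{l_j^2}{q_{1j}}.$$
For $i=1$ the form is therefore positive whenever $s\ne0$, which means that $\ker Q_y\subseteq H$. On the other hand $\ker Q_y\neq\{0\}$, because some $q_{1j}$ vanishes. This holds for almost every $y\in\Omega_1$ and contradicts (4). ∎

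### 2.3. Hyperplanes with a Euclidean part

Lemma 2.4(b) is not available when $E(H)\ne\{0\}$. In this case we compute the cones $\mathrm K_{\phi,t}$ explicitly.

**Lemma 2.9.** *Let $U$ be an open set of hyperplanes on which $\dim E(\cdot)$ has a constant value $k\ge1$, and let $H\in U$. Then there are $e\notin H$, $\lambda\in H^*$, $\kappa\in\mathbb R$ and $\varepsilon>0$ such that*
$$\|y+se\|^2=\|y\|^2+2s\lambda(y)+\kappa s^2\quad\text{for }y\in H,\ |s|\le\varepsilon\|y\|.\tag{11}$$

*Proof.* It suffices to find $e\notin H$ such that $\partial_ef$ is linear on an $\mathbb R^n$-neighbourhood of each $y\in H\setminus\{0\}$. Since $H\setminus\{0\}$ is connected, the linear functional is then the same for all $y$. Formula (11) follows by integration, homogeneity and compactness of the unit sphere of $H$.

Let first $k=n-1$, and choose $v_0\in H$ independent of $y$. Every pair $(x,v)$ close to $(y,v_0)$ lies in a hyperplane from $U$, so $s\mapsto f(x+sv)$ is quadratic. Hence $\partial_v^3f=0$ near $y$, in the sense of distributions, for an open set of directions $v$. So all third derivatives vanish and $f$ is a quadratic form near $y$. Any $e\notin H$ will do.

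Let now $k<n-1$. Choose a complement $V\neq\{0\}$ of $E(H)$ in $H$. It is reduced by Lemma 2.2(b). If $H'\in U$ contains $V$, then $E(H')\cap V=\{0\}$ by (2), and so $H'=V\oplus E(H')$. Let $L$ be the span of all these spaces $E(H')$. Since $V$ has codimension at least two, there are several such $H'$, and $V+L=\mathbb R^n$.

At a point $v\in V$ where $f|_V$ is differentiable, $f$ has two-sided derivatives along $V$ and along all $E(H')$, so it is differentiable there. At these points $\partial_xf(v)=\omega(v,x)$ for $x\in L$, with a bilinear form $\omega$ on $V\times L$. In particular $L\cap V\subseteq E(V)=\{0\}$. Thus
$$\mathbb R^n=V\oplus L,\qquad\dim L=k+1,\qquad E(H')=L\cap H'.$$
The union $\Sigma$ of the sets $E(H')\setminus\{0\}$ is open in $L$, and (2) gives
$$f(v+x)=f(v)+\omega(v,x)+f(x)\quad\text{for }v\in V,\ x\in\Sigma.\tag{12}$$

Fix one such $H'$ and write $E(H')=\ker\chi$ with $\chi\in L^*$. For a small nonzero $\psi\in V^*$, the hyperplane
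$$H'':=\{v+x:v\in V,\ x\in L,\ \psi(v)=\chi(x)\}$$
belongs to $U$. Let $a+b\in E(H'')$ with $a\in V$ and $b\in L$. If $x\in\Sigma$ and $\psi(v)=\chi(x)$, then by (2) and (12) the function $s\mapsto f(v+sa)+f(x+sb)$ is a polynomial near $0$. Both summands are convex, so both are differentiable at $0$, and
$$\partial_af(v)+\partial_bf(x)=\mu_1(v)+\mu_2(x)\tag{13}$$
with fixed linear functionals $\mu_1,\mu_2$.

Take $x\in\Sigma$ with $\chi(x)=1$. By (13), $\partial_af-\mu_1$ is constant on $\{\psi=1\}$. By homogeneity it is a multiple of $\psi$ outside $\ker\psi$. Hence $a\in E(V)=\{0\}$. This shows $E(H'')\subseteq L\cap H''=E(H')$, and equality holds by dimension. Now fix $v_1$ with $\psi(v_1)=1$ and put $v=\chi(x)v_1$ in (13). We find that $\partial_bf$ is linear on $\Sigma$ for all $b\in E(H')$, and hence for all $b\in L$. By (12), $\partial_bf$ is then linear on the open set $V+\Sigma$, which contains $H\setminus V$.

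The vectors $b\in\mathbb R^n$ for which $\partial_bf$ exists and is linear a.e. on $H$ form a subspace which meets $H$ in $E(H)$. It has dimension at most $k+1$ and contains $L$, so it equals $L$. Thus $L$ does not depend on the choice of $V$. Every $y\in H\setminus\{0\}$ lies outside some complement of $E(H)$, so any $e\in L\setminus H$ has the required property. ∎

**Proposition 2.10.** *Under the assumptions of Lemma 2.9, if $H$ is rigid, then it is the range of a projection of norm one.*

*Proof.* By (2), replacing $e$ by $e-e_0$ with $e_0\in E(H)$ preserves the form of (11) and replaces $\lambda$ by $\lambda-\lambda_{e_0}$. By Lemma 2.2(a) we may therefore assume that $\lambda$ vanishes on $E(H)$. It suffices to prove $\lambda=0$, for then $\partial_ef=0$ on $H$ and the projection along $e$ has norm one.

Let $H=\ker\phi$ with $\phi(e)=1$, and take $w=e$ in (1). By (11), for small $t$ the cone over $D_t$ is
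$$\{(s,y):s\ge0,\ \|y\|^2+2ts\lambda(y)\le\gamma^2s^2\},\qquad\gamma:=\sqrt{1-\kappa t^2}.$$
The substitution $s'=\gamma s-t\lambda(y)/\gamma$ transforms it into $\mathrm K(H_c)$, where $H_c$ is the space $H$ with the norm
$$\|y\|_c^2:=\|y\|^2+c\,\lambda(y)^2,\qquad c:=\frac{t^2}{1-\kappa t^2}.$$
The number $c$ is strictly increasing in $t$. By rigidity and Lemma 1.2, there are $c<c'$ for which $H_c$ and $H_{c'}$ are isometric.

Adding a multiple of $\lambda^2$ to $f$ does not change $E(H)$. Since $\lambda$ vanishes on $E(H)$, it does not change $Y:=Y(H)$ either. The isometry therefore restricts to a linear bijection $R$ of $Y$ with $\|Ry\|_{c'}=\|y\|_c$, that is,
$$\|y\|_c^2-\|Ry\|_c^2=(c'-c)\,\lambda(Ry)^2.$$
The space $(Y,\|\cdot\|_c)$ is reduced, so Lemma 2.3(a) shows that $\lambda$ vanishes on $Y$. Hence $\lambda=0$. ∎

### 2.4. The classification

We recall the Blaschke-Kakutani theorem and its local form, for hyperplanes in dimension $n\ge3$. A *cylinder* is a set $D+\mathbb Re$, where $D$ is a convex body in a hyperplane not containing $e$. A *solid quadric* is a set $\{q\le1\}$, where $q$ is a positive semidefinite quadratic form.

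**Proposition 2.11.** (a) [8] *If every hyperplane is the range of a projection of norm one, then the norm is Euclidean.*

(b) [7, Theorem 1.2] *If every hyperplane in a nonempty connected open set $U$ is the range of a projection of norm one, then there is a cylinder or a solid quadric $B'$ with $B'\cap H=B\cap H$ for all $H\in U$.*

**Theorem 2.12.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge3$, and let $U$ be a nonempty connected open set of hyperplanes. The following are equivalent.*

(a) *Every $H\in U$ is rigid.*

(b) *Every $H\in U$ is the range of a projection of norm one.*

(c) *There is a cylinder or a solid quadric $B'$ with $B'\cap H=B\cap H$ for all $H\in U$.*

(d) *If $H=\ker\phi\in U$, then $\mathrm K_{\phi,t}\cong\mathrm K(H)$ for all sufficiently small $t>0$.*

*Proof.* Assume (a). By Lemma 2.2(c), the regular hyperplanes near which $\dim E(\cdot)$ is constant are dense in $U$. By Proposition 2.8 or Proposition 2.10, each of them is the range of a projection of norm one. The projections of norm one and rank $n-1$ form a compact set, so (b) follows.

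Proposition 2.11(b) shows that (b) implies (c).

Assume (c). The sets $B$ and $B'$ agree on an open set containing $H\setminus\{0\}$. For small $t$, this open set contains the relative boundary of $B\cap\{\phi=t\}$. By convexity, $B\cap\{\phi=t\}=B'\cap\{\phi=t\}$. For a cylinder and for a solid quadric, this section is homothetic to the bounded set $B'\cap H=B\cap H$. This gives (d).

Finally, (d) implies (a) by definition. ∎

**Theorem 2.13.** *For a norm on $\mathbb R^n$, $n\ge3$, exactly one of the following holds.*

(a) *The norm is Euclidean, and all cones $\mathrm K_\phi$ with $\|\phi\|>1$ are isomorphic to the Lorentz cone.*

(b) *There is $\phi\neq0$ such that for every $\tau\in(0,\|\phi\|)$ each of the three families*
$$\mathrm K_{\phi,t},\qquad C_{\mathrm K_{\phi,t}},\qquad C^*_{\mathbb R_+\times\mathrm K_{\phi,t}}\qquad(0<t<\tau)$$
*contains continuum many pairwise non-isomorphic cones.*

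*Proof.* By Lemma 1.1, statement (b) says that some hyperplane is not rigid, which excludes (a). If all hyperplanes are rigid, then the norm is Euclidean by Theorem 2.12 and Proposition 2.11(a). The rest of (a) is [3, Lemma 3.6]. ∎

**Corollary 2.14.** *An origin-symmetric convex body $B\subseteq\mathbb R^n$, $n\ge3$, is an ellipsoid if one of the following holds.*

(a) *For each $\phi\ne0$, the sections $B\cap\{\phi=t\}$ with $t>0$ sufficiently small are mutually projectively equivalent.*

(b) *For each $x\neq0$, the cones generated by $rx+B$ with $r$ sufficiently large are mutually isomorphic.*

*Proof.* For (a), apply Theorem 2.13 to the norm with unit ball $B$. For (b), use the norm whose dual unit ball is $B$. The cone generated by $rx+B$ is then the dual cone of $\mathrm K_{x,1/r}$, see [3, Proposition 3.2(iv)]. ∎

**Remark 2.15.** Neither $n\ge3$ nor the symmetry of the unit ball can be dropped in Theorem 2.13. In $\mathbb R^2$ all proper cones are isomorphic. If the norm is replaced by the gauge of a simplex, then every $\mathrm K_\phi$ is isomorphic to a hyperplane section of $\mathbb R^{n+1}_+$, and diagonal scalings leave only finitely many such sections.

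Note also that the theorem concerns changes of variables and does not exclude liftings. Every $\mathrm K_\phi$ is isomorphic to a hyperplane section of the single $(n+1)$-dimensional cone $\mathrm K(\mathbb R^n)$.

## 3. Bishop-Phelps cones for special norms

We identify $\phi$ with a vector in $\mathbb R^n$, $n\ge3$. For the $p$-norms, $1\le p\le\infty$, the coordinate functionals are rigid, because the corresponding parallel sections are homothetic. The standard cones in [3, Examples 3.12(a) and 3.14] arise from these functionals. We now examine whether nearby functionals behave in the same way.

### 3.1. BP cones with $p$-norm

**Corollary 3.1.** *For the $p$-norm with $1<p<\infty$ and $p\ne2$, the functionals which are not rigid are dense.*

*Proof.* Otherwise Theorem 2.12(c) holds for some $U$. Strict convexity excludes a cylinder. In the case of a quadric, $\|x\|_p^2$ is a quadratic form on an open set. By analyticity, continuity and symmetry it is then a quadratic form on $\mathbb R^n_+$. Hence $(1+s^p)^{2/p}=1+cs+s^2$ for some $c$ and all $s\ge0$. Letting $s\to0$ gives $c=0$ and $p=2$. ∎

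### 3.2. BP cones with Manhattan norm

Let $B$ be a polytope, and let the projection onto $H$ along $e$ have norm one. If $y\in H$ lies in the relative interior of a facet, then the inequality $\|y+se\|\ge\|y\|$ for all $s$ forces $e$ to be parallel to this facet. Theorem 2.12 thus gives the following test.

**Lemma 3.2.** *Let $B$ be a polytope. If the normals of the facets whose relative interiors meet $\ker\phi$ span $\mathbb R^n$, then $\phi$ is a limit of functionals which are not rigid.*

**Corollary 3.3.** *For the Manhattan norm, the functionals which are not rigid are dense.*

*Proof.* By symmetry it suffices to approximate vectors $\phi$ with positive entries. Then $\ker\phi$ meets the relative interior of the facet with normal $\sigma\in\{\pm1\}^n$ whenever $\sigma$ has entries of both signs. For $n\ge3$, the sign vectors with exactly one negative entry already span $\mathbb R^n$. ∎

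### 3.3. BP cones with Maximum norm

Here the cylindrical case of Theorem 2.12 occurs.

**Corollary 3.4.** *Consider the Maximum norm. If $\|\phi\|_1<2\|\phi\|_\infty$, then $\phi$ is rigid. In the set $\{\phi:\|\phi\|_1>2\|\phi\|_\infty\}$, the functionals which are not rigid are dense.*

*Proof.* In the first case we may assume $|\phi_n|=\|\phi\|_\infty$. Let $0<t<2\|\phi\|_\infty-\|\phi\|_1$. Then the conditions $\phi^\top x=t$ and $|x_j|\le1$ for $j<n$ imply $|x_n|\le1$. So the base of $\mathrm K_{\phi,t}$ is an affine image of the cube $[-1,1]^{n-1}$.

In the second case $|\phi_i|<\sum_{j\ne i}|\phi_j|$ for all $i$. Hence $\ker\phi$ meets the relative interior of every facet, and Lemma 3.2 applies. ∎

**Example 3.5.** Let $\phi(x)=x_1+\dots+x_n$ and $0<t<n-2$. Then $\mathrm K_{\phi,t}$ has $2n$ facets, given by the functionals $\phi\pm tx_i$. Suppose that an isomorphism $T$ onto $\mathrm K_{\phi,t'}$, $0<t'<n-2$, preserves the labels of the facets:
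$$(\phi\pm t'x_i)\circ T=c_i^\pm\,(\phi\pm tx_i),\qquad c_i^\pm>0.$$
Adding the two equations gives $2\,\phi\circ T=(c_i^++c_i^-)\phi+t(c_i^+-c_i^-)x_i$ for every $i$. Since $\phi,x_i,x_j$ are independent for $i\neq j$, all $c_i^\pm$ equal one number $c$, and $\phi\circ T=c\phi$. Summing the equations with the upper sign over $i$ now gives $n+t'=n+t$. Hence each isomorphism class contains at most $(2n)!$ of these cones, and $\phi$ is an explicit functional as in Theorem 2.13(b).

## 4. Conclusions

In dimension at least three, the normal form found in [3] characterizes Euclidean norms. For any other norm, no countable list represents the BP cones, or the matrix cones of the set-semidefinite reformulation, up to linear isomorphism. This already fails when a suitable functional is fixed and only the aperture varies. On a connected open set of functionals, a normal form for small $t$ exists exactly when the unit ball agrees on their kernels with a solid quadric or a cylinder.

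Two questions remain open. Our proof tilts the hyperplane, so it does not classify individual rigid functionals. It also relies on compactness and on almost everywhere differentiability, so it does not cover infinite dimensional normed spaces.

## References

[1] E. Bishop and R.R. Phelps, "The support functionals of a convex set", *Proc. Sympos. Pure Math.* 7 (1963) 27–35.

[2] S. Burer, "On the copositive representation of binary and continuous nonconvex quadratic programs", *Math. Programming* 120 (2009) 479–495.

[3] G. Eichfelder and J. Povh, "On reformulations of nonconvex quadratic programs over convex cones by set-semidefinite constraints", preprint, December 2010.

[4] M.S. Gowda, R. Sznajder and J. Tao, "The automorphism group of a completely positive cone and its Lie algebra", *Linear Algebra Appl.* 438 (2013) 3862–3871.

[5] M.L. Gromov, "On a geometric hypothesis of Banach", *Izv. Akad. Nauk SSSR Ser. Mat.* 31 (1967) 1105–1114.

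[6] S. Ivanov, D. Mamaev and A. Nordskova, "Banach's isometric subspace problem in dimension four", arXiv:2204.00936.

[7] S. Ivanov, D. Mamaev and A. Nordskova, "Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem", arXiv:2311.12231.

[8] S. Kakutani, "Some characterizations of Euclidean space", *Japan. J. Math.* 16 (1939) 93–97.

[9] X. Lu and K. Yang, "A proof of Banach's isometric conjecture", arXiv:2608.13536.

[10] R.T. Rockafellar and R.J-B Wets, *Variational Analysis* (Springer, Berlin, 1998).

[11] V. Soltan, "Classes of homothetic convex sets", *Extracta Math.* (2024).

[12] W.C. Waterhouse, "Linear transformations preserving symmetric rank one matrices", *J. Algebra* 125 (1989) 502–518.
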